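\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\Real}{\mathbb{R}}

\title{Constrained Dynamic Treatment Choice\\ without the Curse of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies that treat the same individuals over $T$ stages are hard to learn for two reasons. The required sample size grows exponentially in $T$, and backward induction can be inconsistent when policy constraints exclude the first-best rule. We show that each obstacle can be removed when treatments at different stages are complements and the covariates used for targeting are exogenous. No Markov property or parametric outcome model is assumed. For any finite class $\MG$ of regimes, we construct an adaptive experiment with $n$ subjects whose recommended policy has welfare regret of order $\sqrt{T^{3}\log|\MG|/n}$, up to logarithms. The same rate holds for VC classes and under intertemporal budget constraints. A second method solves only single-stage problems and attains the $n^{-1/2}$ rate in an ordinary sequentially randomized trial, with no first-best assumption. The recommended policies are weighted votes of regimes and preserve monotonicity and information constraints. Exponential lower bounds show that none of complementarity, exogeneity and adaptivity can be dropped from the main theorem.
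\end{abstract}

\section{Introduction}

Schooling, job training and long-term care are delivered in stages, and eligibility at each stage depends on circumstances that change over time. The eligibility rules must usually be simple, ignore certain characteristics, favor the disadvantaged, and fit a budget. The policymaker therefore needs the best dynamic treatment regime (DTR) in a constrained class.

\citet{S21} proposes two empirical welfare maximization methods for this problem, and his analysis exposes two difficulties. The first is computational. Backward induction solves one static problem per stage, but its guarantee requires the class to contain the first-best rule at every stage after the first. Simultaneous maximization needs no such assumption, but it searches over all stages jointly. The second difficulty is statistical. The regret bounds of both methods grow exponentially in the number of stages $T$. This curse of horizon cannot be avoided without further structure, since one of the $2^T$ treatment paths may be good while the others reveal nothing about it.

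Our starting point is the example with which \citet[Section 3.1]{S21} shows that backward induction fails. The paths $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ have mean outcomes $1$, $0.5$, $0$ and $0.6$, and backward induction over constant rules selects $(0,0)$. In this example early treatment raises the return to later treatment. That property, \emph{dynamic complementarity}, is central to the economics of skill formation \citep{CH07}. We show that it provides a way around both difficulties, as long as the rules are based on exogenous covariates.

The main result, Theorem \ref{thm:main}, concerns the horizon. For every finite class $\MG$ of DTRs there is an adaptive experiment whose recommended policy has regret
\[
O\Big(\sqrt{T^{3}\log|\MG|/n}\Big)
\]
up to logarithmic factors. For VC classes, the sum of the stagewise VC-dimensions replaces $\log|\MG|$. The outcome may depend on the whole covariate path and on treatment interactions of every order. Treatment effects may have either sign, and $\MG$ may be arbitrarily misspecified. The dependence on $n$ and on the complexity of $\MG$ is optimal up to logarithms.

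The second result, Theorem \ref{thm:stage}, concerns computation. We run one static learner per stage and link the stages by a single lottery number. With data from a conventional trial, this gives regret of order $n^{-1/2}$ without the first-best assumption. With an adaptive experiment, it gives regret of order $n^{-1/3}$ with a constant polynomial in $T$.

Both methods rest on a classical fact: under complementarity, the mean outcomes of $T+1$ nested paths bound those of all other paths from above. The obstacle is that the nested paths worth trying for an individual depend on covariates that have not been realized when her first treatment is chosen. Our main technical contribution is a randomization that overcomes this at the $n^{-1/2}$ rate. The candidate regimes vote on each treatment, with weights perturbed by Cauchy noise. After the covariate path has been observed, we re-express the vote with bounded nonnegative weights and use those weights to evaluate the regimes.

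\subsection*{Related Literature}

We follow the treatment choice literature of \citet{M04} and \citet{KT18}, in the dynamic framework of \citet{R86}. The closest work is \citet{S21}, whose Appendix E.2 considers the exogenous-covariate setting adopted here. \citet{S24} develops a doubly robust form of backward induction, which also requires correctly specified classes. \citet{KST21} show that a convex relaxation is exact for static problems with monotonicity constraints, and \citet{S21} suggests extending their result to the dynamic case. Theorem \ref{thm:stage} gives a dynamic counterpart under complementarity. \citet{T17} uses complementarity for partial identification.

For general policy classes, the exponential dependence on the horizon goes back to \citet{KMN99}; see \citet{JLRSS23} and \citet{KLS25} for lower bounds and for positive results under other conditions. \citet{NBW21} study when to start treatment, a problem with few feasible paths. We allow all $2^T$ paths.

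Without covariates, our problem is submodular minimization from noisy evaluations. \citet{HK12} and \citet{I19} approach it through the extension of \citet{L83}, and our stagewise method adapts the gradient estimator of Hazan and Kale. Bandit convex optimization \citep{BEL21,FHLM24} also applies. Used with one variable for each stage and covariate history, these results give bounds polynomial in the number of histories, which is typically exponential or infinite. Used with one variable for each stage, they choose all $T$ treatments at once. To our knowledge, no earlier result gives the guarantee of Theorem \ref{thm:main} when covariates arrive sequentially.

Several tools are borrowed. Exponential weighting of policies is due to \citet{ACFS02}. The idea of matching the exploration noise to the current weights, so that smoothing creates no bias, is in \citet{BEL21}. Lemma \ref{lem:cauchy} is a form of the Cauchy embedding argument of \citet{SW11}. One of our static learners uses the random playout of \citet{RSS12}, in the sparse form of \citet{SLKS16}.

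\subsection*{Structure of the Paper}

Section \ref{sec:setup} describes the problem. Section \ref{sec:methods} presents the two methods and their regret bounds. Section \ref{sec:budget} adds budget and capacity constraints. Section \ref{sec:nec} shows what fails without our conditions, and Section \ref{sec:conc} concludes. Proofs are in the appendix.

\section{Setup}\label{sec:setup}

Throughout, $C$ is a universal constant that may change from line to line. We assume the usual measurability conditions for suprema over infinite classes.

\subsection{Dynamic Treatment Framework}

An individual receives a path of binary treatments $d=(d_1,\dots,d_T)$. Covariates $X_t$ are observed just before the decision at stage $t$. We write $X=(X_1,\dots,X_T)$ and $\underline X_t=(X_1,\dots,X_t)$, and similarly for other sequences. The potential outcome $Y(d)$ may be any weighted sum of stage outcomes, net of costs. The pairs $(X_i,Y_i(\cdot))$ are i.i.d.\ across individuals with distribution $P$. Let $f(x,d)\equiv E_P[Y(d)\mid X=x]$.

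\begin{assumption}[Exogenous Covariates]\label{a:exo}
The path $X$ does not depend on the treatments received.
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{a:bdd}
$|Y(d)|\le 1/2$ for all $d\in\{0,1\}^T$.
\end{assumption}

\begin{assumption}[Dynamic Complementarity]\label{a:comp}
For every $x$, the function $f(x,\cdot)$ is supermodular:
\[
f(x,d\vee d')+f(x,d\wedge d')\ge f(x,d)+f(x,d')\quad\text{for all }d,d'\in\{0,1\}^T,
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
\end{assumption}

Let $\MP$ be the set of distributions that satisfy these assumptions. Assumption \ref{a:exo} allows arbitrary serial dependence. Rules may still use any known function of past treatments and covariates, such as the cumulative dose. They may not use an intermediate outcome that responds to treatment in an unknown way. Assumption \ref{a:bdd} fixes the scale. Assumption \ref{a:comp} is equivalent to requiring that treatment at one stage never lowers the mean effect of treatment at another. When $T=2$, substitutes can be turned into complements by relabeling the second treatment.

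\begin{example}[Complementary Treatments]
Additive effects of any sign are supermodular. So are the CES technology $(\sum_t w_t(b_t+d_t)^r)^{1/r}$ with $w_t,b_t>0$ and $0\ne r\le1$, convex functions of the cumulative dose, completion bonuses $\prod_{t\in I}d_t$, enrollment costs $-\max_td_t$, and switching costs $-|d_t-d_{t+1}|$. Supermodularity is preserved by nonnegative combinations and by averaging over unobserved heterogeneity.
\end{example}

An experiment treats subjects $i=1,\dots,n$ in turn and records $(X_i,D_i,Y_i)$, where $Y_i=Y_i(D_i)$. The treatment $D_{it}$ may depend on $(\underline D_{i,t-1},\underline X_{it})$, on the records of earlier subjects, and on independent randomization. It may not depend on the subject's future covariates. We call the experiment \emph{adaptive} if it uses earlier records. A \emph{fixed} experiment randomizes subjects independently, with known propensity scores $e_t(d_t\mid\underline d_{t-1},\underline x_t)$.

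\subsection{Dynamic Treatment Choice Problem}

A DTR consists of rules that map $(\underline d_{t-1},\underline x_t)$ to $d_t$. Substituting earlier rules into later ones, we identify it with a map $g(x)=(g_1(x),\dots,g_T(x))\in\{0,1\}^T$ in which $g_t$ depends only on $\underline x_t$. Its welfare is $W(g)\equiv E_P[f(X,g(X))]$. For a class $\MG$ of feasible DTRs, let $W^*_\MG\equiv\sup_{g\in\MG}W(g)$. We consider finite classes and classes of the following kind.

\begin{assumption}[VC-class]\label{a:vc}
The stage-$t$ rule of every $g\in\MG$ belongs to a class $\MG_t$ with finite VC-dimension $v_t\ge1$. We write $V\equiv\sum_tv_t$.
\end{assumption}

A \emph{score} is a map $p(x)\in[0,1]^T$ in which $p_t$ depends only on $\underline x_t$. It is implemented by giving each individual one uniform lottery number $u\in[0,1)$ and treating her at stage $t$ if $p_t(X)>u$. The same $u$ is used at every stage. The resulting welfare is
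\[
W(p)\equiv E_P[F(X,p(X))],\qquad F(x,z)\equiv\int_0^1 f\big(x,1\{z>u\}\big)\,du,
\]
where the indicator is coordinatewise. Our methods return a score $\hat p$, and we evaluate the average welfare regret $E[W^*_\MG-W(\hat p)]$.

A finitely supported distribution $q$ on $\MG$ defines the score $p^q\equiv\sum_gq(g)g$. The DTR $1\{p^q>u\}$ is a weighted vote: it treats when more than a share $u$ of the regimes would treat. Call $\MG$ a \emph{lattice} if it is closed under pointwise maxima and minima. Since
\[
1\{p^q>u\}=\max_{I:\,q(I)>u}\ \min_{g\in I}g,
\]
where $I$ ranges over subsets of the support, every such vote belongs to $\MG$ when $\MG$ is a lattice. Drawing $u$ once for the whole population then yields a single feasible DTR with the same expected welfare.

\begin{example}[Lattice Constraints]
The following constraints define lattices, alone or in combination: constant rules; rules that ignore specified covariates; rules that are monotone in specified covariates; one-sided threshold rules in a given index; and the starting or stopping constraints $g_t\le g_{t+1}$ or $g_t\ge g_{t+1}$. Linear rules with free coefficients do not form a lattice. For them our policy is a weighted vote of linear rules, and Theorem \ref{thm:nec}(iv) shows that leaving the class can be unavoidable.
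\end{example}

\section{Welfare Maximization by Weighted Voting}\label{sec:methods}

We add two dummy stages, $0$ and $T+1$, and set $J\equiv T+2$. Every path, DTR and score takes the value $1$ at stage $0$ and the value $0$ at stage $T+1$. An \emph{ordering} is a permutation $\sigma$ of $\{0,\dots,T+1\}$ that fixes $0$ and $T+1$. It \emph{sorts} a vector $z$ if $z_{\sigma(0)}\ge\dots\ge z_{\sigma(T+1)}$. For $j=0,\dots,T$, let $d^{\sigma,j}$ be the path that treats at stages $\sigma(0),\dots,\sigma(j)$ only. Define the linear function
\begin{equation}\label{eq:ell}
\ell_\sigma(x,z)\equiv\sum_{j=0}^Tf(x,d^{\sigma,j})\,\big(z_{\sigma(j)}-z_{\sigma(j+1)}\big).
\end{equation}
Under complementarity, $\ell_\sigma(x,d)\ge f(x,d)$ for every path $d$. Moreover, $\ell_\sigma(x,p(x))=F(x,p(x))$ when $\sigma$ sorts $p(x)$ (Lemma \ref{lem:lovasz}). Thus $T+1$ nested paths bound the gain from replacing $p$ by any other policy.

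Our adaptive experiments reach these paths as follows. For an integer $L\ge1$, put
\begin{equation}\label{eq:rank}
R\equiv J(2L+1),\qquad N_t(z)\equiv J\lfloor Lz_t\rfloor+(T+1-t),\quad t=0,\dots,T+1.
\end{equation}
The integers $N_t(z)$ are distinct. To \emph{randomize around} $z$ means to draw $U$ uniformly from $\{0,\dots,R-1\}$ and set $D_t=1\{N_t(z)>U\}$ for $t=1,\dots,T$. The decision at stage $t$ uses only $z_t$.

\subsection{Stagewise Method}\label{sec:stage}

Here $\MG=\MG_1\times\dots\times\MG_T$, where each $\MG_t$ is a class of at least two rules that depend on $\underline x_t$ alone. Each stage has its own static learner, which supplies a function $p_{it}(\underline x_t)\in[0,1]$ before subject $i$ is processed. There are two versions of the method.
\begin{itemize}
\item \emph{Fixed experiment.} Suppose $e_t\ge\kappa_t>0$ for both treatments. Set $\kappa=\prod_t\kappa_t$, and let $\sigma$ sort $p_i(X_i)$, breaking ties by stage.
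\item \emph{Adaptive experiment.} Randomize around $p_i(X_i)$. Set $\kappa=1/R$, and let $\sigma$ sort $N(p_i(X_i))$.
\end{itemize}
In both versions, given $X_i$ and $p_i$, the path $d^{\sigma,j}$ is assigned with a known probability $e^j\ge\kappa$. If $D_i=d^{\sigma,j}$, keep the subject with probability $\kappa/e^j$. If she is kept, draw $y\in\{-1,1\}$ with mean $2Y_i$, and send the signals $\omega_{i,\sigma(j)}=y$ and $\omega_{i,\sigma(j+1)}=-y$ to the corresponding learners. All other signals are zero, and signals to dummy stages are ignored. The method returns $\hat p^{\,\mathrm{stg}}\equiv n^{-1}\sum_ip_i$.

Either of the following learners may be used at stage $t$. The number $\nu_t$ measures its complexity.

\medskip\noindent
(a) \emph{Exponential weights.} For finite $\MG_t$, set $\nu_t=\log|\MG_t|$. Let $p_{it}$ be the average of the rules $g_t\in\MG_t$ with weights proportional to $\exp\{\eta_t\sum_{k<i}\omega_{kt}g_t(X_k)\}$, where $\eta_t=2\sqrt{\nu_t/(\kappa n)}$.

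\medskip\noindent
(b) \emph{Static welfare maximization.} Suppose that $\MG_t$ has VC-dimension $\nu_t=v_t$ and that we can sample from the distribution of $X$. Independently for $k=i+1,\dots,n$, draw a covariate path $X_k'$ and a weight $\varepsilon_k$ that equals $1$ and $-1$ with probability $\kappa$ each, and $0$ otherwise. Put $\Lambda(g_t)=\sum_{k<i}\omega_{kt}g_t(X_k)+\sum_{k>i}\varepsilon_kg_t(X'_k)$. Let $p_{it}(x)$ be the average, over $n$ independent repetitions of these draws, of
\begin{equation}\label{eq:playout}
\tfrac12\max_{g_t\in\MG_t}\{\Lambda(g_t)+g_t(x)\}-\tfrac12\max_{g_t\in\MG_t}\{\Lambda(g_t)-g_t(x)\}.
\end{equation}

With learner (a), the method handles $\sum_t|\MG_t|$ rules, whereas joint search handles $\prod_t|\MG_t|$. With learner (b), it solves $2n^2T$ static problems of the type that arises in one step of backward induction.\footnote{Because $\Lambda$ is integer-valued, \eqref{eq:playout} is the average of the pointwise minimum and the pointwise maximum of the maximizers of $\Lambda$. It is therefore a mixture of feasible rules if $\MG_t$ is closed under minima and maxima of arbitrary nonempty subfamilies.}

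\subsection{Simultaneous Method}\label{sec:sim}

In the adaptive stagewise method, rounding costs order $1/L$ in welfare, while the variance grows in proportion to $L$. This limits its guarantee to $n^{-1/3}$. The next method has a variance that grows only like $\log L$.

Let $\MG$ be any finite class with $|\MG|\ge2$. Set
\[
L=\Big\lceil\sqrt{n/\log|\MG|}\Big\rceil,\quad \lambda=\frac1{8J\log J},\quad S=\frac{8J^2(1+\log R)}{\lambda},\quad \eta=\sqrt{\frac{\log|\MG|}{nS}}.
\]
Let $q_1$ be uniform on $\MG$. For subject $i$, proceed as follows, dropping the index $i$.

\medskip\noindent
\emph{Step 1 (assignment).} Before the subject arrives, draw independent standard Cauchy variables $\xi=(\xi_g)_{g\in\MG}$. Randomize around the perturbed vote
\[
Z\equiv\sum_{g\in\MG}q(g)(1+\lambda\xi_g)\,g(X)\in\Real^{J}.
\]
This can be done sequentially, since $Z_t$ depends on $X$ only through $\underline X_t$.

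\medskip\noindent
\emph{Step 2 (reweighting).} Once $X$ is observed, let $\ME$ be the event that the system
\begin{equation}\label{eq:reweight}
Z=\sum_{g\in\MG}q(g)(1+a_g)\,g(X),\qquad a\in[-1,1]^{\MG},
\end{equation}
has a solution. On $\ME$, let $a$ be the solution with the smallest Euclidean norm. Let $\rho\equiv\Pr(\ME\mid q,X)$. This probability involves only the Cauchy variables, so it is known. Lemma \ref{lem:cauchy} shows that $\rho\ge1/2$.

\medskip\noindent
\emph{Step 3 (update).} Write $N=N(Z)$. If $\ME$ occurs and $U<N_0$, let $\sigma$ sort $N$ and let $j$ satisfy $N_{\sigma(j+1)}\le U<N_{\sigma(j)}$. Set
\begin{equation}\label{eq:r}
r(g)\equiv\frac{1+a_g}{\rho}\cdot RY\cdot\frac{g_{\sigma(j)}(X)-g_{\sigma(j+1)}(X)}{N_{\sigma(j)}-N_{\sigma(j+1)}}.
\end{equation}
Otherwise set $r\equiv0$. Let $q_{i+1}(g)$ be proportional to $q_i(g)\exp\{\eta r_i(g)\}$.

\medskip
The method returns $\hat p^{\,\mathrm{sim}}\equiv n^{-1}\sum_ip^{q_i}$.

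Step 2 controls the bias. The factor $1+a_g$ is nonnegative and has mean one on $\ME$, so $r(g)$ overestimates the welfare of each $g$ in expectation. Yet, by \eqref{eq:reweight}, the $q$-average of these overestimates does not exceed the welfare of $p^q$, apart from rounding. The Cauchy noise controls the variance. A small denominator in \eqref{eq:r} matters only for regimes that treat the two stages differently. The noise spreads the difference between any two vote totals in proportion to the share of such regimes, whatever covariate path is realized.

\subsection{Statistical Properties}

We begin with the stagewise method.

\begin{theorem}\label{thm:stage}
Let $\MG$ and $\nu_1,\dots,\nu_T$ be as in Section \ref{sec:stage}, and put $\nu=\sum_t\nu_t$.\\
(i) In a fixed experiment with $e_t\ge\kappa_t$,
\[
\sup_{P\in\MP}E\big[W^*_\MG-W(\hat p^{\,\mathrm{stg}})\big]\le C\sum_{t=1}^T\sqrt{\frac{\nu_t}{n\prod_{s=1}^T\kappa_s}}.
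\]
(ii) In the adaptive experiment with $L=\lceil(n/(T^2\nu))^{1/3}\rceil$,
\[
\sup_{P\in\MP}E\big[W^*_\MG-W(\hat p^{\,\mathrm{stg}})\big]\le C\Big(\frac{T^2\nu}{n}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:stage}.\end{proof}

Neither part requires the first-best rule to be feasible. In particular, part (i) covers the example in the introduction. For a terminal outcome, the bound of \citet{S21} for simultaneous maximization is $C(\prod_s\kappa_s)^{-1}\sqrt{V/n}$. Since $T\prod_s\kappa_s\le1$, part (i) with learner (b) is at least as good up to a constant, although it never optimizes two stages jointly.

The next theorem is our main result. To handle infinite classes, take a pilot sample of $n$ further covariate paths $X_1',\dots,X_n'$. Let $\widehat\MG\subseteq\MG$ contain one DTR for each value taken by $(g(X_1'),\dots,g(X_n'))$.

\begin{theorem}\label{thm:main}
(i) For every finite class $\MG$ with $|\MG|\ge2$ and every $n\ge1$,
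\[
\sup_{P\in\MP}E\big[W^*_\MG-W(\hat p^{\,\mathrm{sim}})\big]\le C\sqrt{\frac{T^3\log|\MG|}{n}\,\log(2T)\log(2n)}.
\]
(ii) Under Assumption \ref{a:vc}, the method applied to $\widehat\MG$ satisfies
\[
\sup_{P\in\MP}E\big[W^*_\MG-W(\hat p^{\,\mathrm{sim}})\big]\le C\Delta_n,\qquad \Delta_n\equiv\log(2n)\sqrt{\frac{T^3V\log(2T)}{n}}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Here and below, the method returns the only available DTR if it is applied to a singleton. By Theorem \ref{thm:main}, about $T^3V/\epsilon^2$ subjects suffice for regret $\epsilon$. The following bound, which adapts the usual construction for linear bandits, shows that the dependence on $n$ and $V$ cannot be improved beyond logarithms.

\begin{theorem}\label{thm:lower}
For all $T,k,n\ge1$, there is a lattice $\MG$ with $V=\log_2|\MG|=kT$ such that every experiment and every recommended policy, randomized or not, has regret at least $\frac1{16}\min\{1,\sqrt{TV/n}\}$ for some $P\in\MP$.
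\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{remark}[Approximate Complementarity]
Assumption \ref{a:comp} enters the upper bounds only through Lemma \ref{lem:lovasz}. Suppose instead that $f(x,\cdot)$ is uniformly within $\zeta(x)$ of a supermodular function with values in $[-1/2,1/2]$. By \eqref{eq:ell}, each inequality of that lemma then holds up to $CT\zeta(x)$ for arguments in $[0,2]^J$. The regret bounds therefore increase by at most $CT\,E_P[\zeta(X)]$.
\end{remark}

\section{Budget/Capacity Constraints}\label{sec:budget}

As in \citet{S21}, suppose that the policy must satisfy
\begin{equation}\label{eq:budget}
c_b(g)\equiv\sum_{t=1}^TK_{tb}E_P[g_t(X)]\le C_b,\qquad b=1,\dots,B,
\end{equation}
where $K_{tb}\ge0$, $\sum_tK_{tb}=1$ and $C_{\min}\equiv\min_bC_b>0$. Assume that some $g\in\MG$ satisfies \eqref{eq:budget}, and let $W^{*,bdgt}_\MG$ be the supremum of welfare over those that do. A score treats at stage $t$ with probability $p_t(X)$, so $c_b(p^q)=\sum_gq(g)c_b(g)$. Voting among affordable regimes is therefore affordable, provided that lottery numbers are drawn individually.

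Fix $\delta\in(0,1)$ and let
\[
\alpha_n\equiv\sqrt{\frac{32\log(8T(n+1)^V/\delta)}{n}}.
\]
Retain the members of $\widehat\MG$ whose costs in the pilot sample are at most $C_b+\alpha_n$ for every $b$, and add the DTR that never treats. Apply the simultaneous method to this class, and return
\[
\hat p^{\,bdgt}\equiv\frac{C_{\min}}{C_{\min}+2\alpha_n}\,\hat p^{\,\mathrm{sim}},
\]
where the scaling applies to stages $1,\dots,T$.

\begin{theorem}\label{thm:budget}
Let $P\in\MP$ and let Assumption \ref{a:vc} hold. With probability at least $1-\delta$, the policy $\hat p^{\,bdgt}$ satisfies all the constraints \eqref{eq:budget}. Moreover,
\[
E\big[W^{*,bdgt}_\MG-W(\hat p^{\,bdgt})\big]\le C\Delta_n+\frac{2\alpha_n}{C_{\min}}+\delta.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:budget}.\end{proof}

The bound remains polynomial in $T$ and does not depend on the number of constraints.

\section{Necessity of the Conditions}\label{sec:nec}

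Theorem \ref{thm:main} uses an adaptive experiment, complementarity and exogeneity. When $\MG$ is not a lattice, it may also recommend a policy outside $\MG$. Removing any one of these four features restores the curse of horizon.

\begin{theorem}\label{thm:nec}
Let $2\le n+1\le e^{T/8}/4$. In each of the following cases, with all other conditions unchanged, there is a class with at most two rules per stage for which every procedure has worst-case regret at least $1/16$.
\begin{itemize}
\item[(i)] The experiment is not adaptive.
\item[(ii)] Treatments are substitutes, that is, the inequality in Assumption \ref{a:comp} is reversed.
\item[(iii)] The last covariate $X_T$ may depend on earlier treatments, even if $Y(\cdot)$ is additive for every individual.
\item[(iv)] The recommendation must be a member of $\MG$, or a lottery over its members.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

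For these classes $\log|\MG|\le T$, so Theorem \ref{thm:main} reaches the same accuracy with about $T^4$ subjects when its conditions hold. Part (i) is related to the impossibility result of \citet{BS17}. Parts (ii) and (iv) use the hidden-set technique of \citet{FMV11}.

\section{Conclusion}\label{sec:conc}

With exogenous targeting covariates, dynamic complementarity makes constrained treatment choice tractable in two ways. An adaptive experiment attains nearly root-$n$ regret with polynomial dependence on the horizon, and static learners suffice without any first-best assumption. Two questions remain open. The upper and lower bounds of Theorems \ref{thm:main} and \ref{thm:lower} differ by a factor of $T$, apart from logarithms. Also, the simultaneous method enumerates the class, and we do not know whether a stagewise method can match its guarantee.

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:stage}}\label{app:stage}

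The first lemma collects properties of the Lov\'asz extension. Parts (a) and (b) are classical. We fix $x$ and omit it. For $j=1,\dots,T$, let $w^\sigma_{\sigma(j)}\equiv f(d^{\sigma,j})-f(d^{\sigma,j-1})$. Write $\mathbf 0$ and $\mathbf 1$ for the paths that never treat and always treat. Summation by parts in \eqref{eq:ell} gives
\begin{equation}\label{eq:parts}
\ell_\sigma(z)=f(\mathbf 0)z_0+\sum_{t=1}^Tw_t^\sigma z_t\qquad\text{whenever }z_{T+1}=0.
\end{equation}

\begin{lemma}\label{lem:lovasz}
Suppose that Assumptions \ref{a:bdd} and \ref{a:comp} hold. Let $\sigma$ and $\tau$ be orderings, and let $z_0\ge z_t\ge z_{T+1}=0$ for all $t$.
\begin{itemize}
\item[(a)] $f(d)\le\ell_\sigma(d)$ for every path $d$.
\item[(b)] If $\sigma$ sorts $z$, then $\ell_\sigma(z)\le\ell_\tau(z)$. If also $z_0=1$, then $\ell_\sigma(z)=F(z)$. Hence $F$ is concave.
\item[(c)] If $\sigma$ sorts $N(z)$, then $\ell_\sigma(z)\le\ell_\tau(z)+2/L$.
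\end{itemize}
\end{lemma}

\begin{proof}
(a) If $d_{\sigma(j)}=1$, supermodularity applied to $d\wedge d^{\sigma,j}$ and $d^{\sigma,j-1}$ gives
\[
f(d\wedge d^{\sigma,j})-f(d\wedge d^{\sigma,j-1})\le w^\sigma_{\sigma(j)}.
\]
If $d_{\sigma(j)}=0$, the left side is zero. Sum over $j=1,\dots,T$ and use \eqref{eq:parts}.

(b) We have $z=\sum_j(z_{\sigma(j)}-z_{\sigma(j+1)})d^{\sigma,j}$, and the coefficients are nonnegative. Applying (a) with $\tau$ to each $d^{\sigma,j}$ gives the inequality. When $z_0=1$, the $j$th coefficient is the probability that $1\{z>u\}=d^{\sigma,j}$, so $\ell_\sigma(z)=F(z)$. Thus $F=\min_\tau\ell_\tau$ on such vectors, and $F$ is concave.

(c) For any path $d$, part (a) gives $\sum_{t=1}^Tw_t^\sigma d_t\ge f(d)-f(\mathbf 0)\ge-1$. Applying it to the complementary path $d^c$ gives $\sum_{t=1}^Tw_t^\sigma d_t\le f(\mathbf 1)-f(d^c)\le1$. Hence $|\sum_{t=1}^Tw_t^\sigma y_t|\le1$ for all $y\in[0,1]^T$, and likewise for $\tau$. Let $z'=\lfloor Lz\rfloor/L$. By \eqref{eq:rank}, $\sigma$ sorts $z'$, so $\ell_\sigma(z')\le\ell_\tau(z')$. The coordinates of $z-z'$ lie in $[0,1/L]$, so \eqref{eq:parts} yields $\ell_\sigma(z-z')-\ell_\tau(z-z')\le2/L$.
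\end{proof}

In the stagewise method, condition on everything before subject $i$, on $p_i$, and on $X_i$. Each path $d^{\sigma,j}$ is then assigned and kept with probability exactly $\kappa$. Stage $t=\sigma(j)$ receives a signal from $d^{\sigma,j}$ and from $d^{\sigma,j-1}$. Therefore, conditionally,
\begin{equation}\label{eq:signal}
\Pr(\omega_{it}\ne0)=2\kappa,\qquad E[\omega_{it}]=2\kappa\,w_t^\sigma(X_i),\qquad t=1,\dots,T.
\end{equation}

\begin{lemma}\label{lem:static}
For either static learner and every $g_t\in\MG_t$,
\[
E\sum_{i=1}^n\omega_{it}\{g_t(X_i)-p_{it}(X_i)\}\le C\sqrt{\kappa n\nu_t}.
\]
\end{lemma}

\begin{proof}
We omit the index $t$. For learner (a), Hoeffding's lemma shows that the logarithm of the total weight rises by at most $\eta\omega_ip_i(X_i)+\eta^2\omega_i^2/8$ at subject $i$. It starts at $\nu$ and ends at no less than $\eta\sum_i\omega_ig(X_i)$. By \eqref{eq:signal}, the expectation in the lemma is at most $\nu/\eta+\eta\kappa n/4=\sqrt{\kappa n\nu}$.

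For learner (b), let $E'$ average over fresh draws $(\varepsilon_k,X_k')$ only, and define
\[
\Phi_i\equiv E'\max_g\Big\{\sum_{k\le i}\omega_kg(X_k)+\sum_{k>i}\varepsilon_kg(X_k')\Big\}.
\]
Let $\phi_i(x,\omega)$ be the same quantity with $(X_i,\omega_i)$ replaced by $(x,\omega)$. Put $\bar p_i(x)=\{\phi_i(x,1)-\phi_i(x,-1)\}/2$. For $\omega=\pm1$,
\[
\phi_i(x,\omega)-\omega\bar p_i(x)=\{\phi_i(x,1)+\phi_i(x,-1)\}/2.
\]
By \eqref{eq:signal}, the mean of $\Phi_i-\omega_i\bar p_i(X_i)$ given the first $i-1$ subjects and their signals is thus
\[
E_X\big[(1-2\kappa)\phi_i(X,0)+\kappa\phi_i(X,1)+\kappa\phi_i(X,-1)\big]=\Phi_{i-1}.
\]
Summing over $i$ gives $E[\max_g\sum_i\omega_ig(X_i)-\sum_i\omega_i\bar p_i(X_i)]=\Phi_0$.

For $m$ fixed points and independent fair signs, a class of VC-dimension $\nu\ge1$ satisfies $E\max_g\sum_{k\le m}\pm g(x_k)\le C\sqrt{\nu m}$ \citep[Corollary 2.2.8 and Theorem 2.6.4]{VW96}. The expected number of nonzero $\varepsilon_k$ is $2\kappa n$, so Jensen's inequality gives $\Phi_0\le C\sqrt{\kappa n\nu}$. Finally, $p_i(x)$ averages $n$ conditionally independent variables in $[0,1]$ with mean $\bar p_i(x)$. By \eqref{eq:signal}, replacing $\bar p_i$ with $p_i$ costs at most $n\cdot2\kappa/(2\sqrt n)\le\sqrt{\kappa n}$.
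\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stage}]
Fix $g\in\MG$. Let $\beta=0$ in the fixed experiment and $\beta=2/L$ in the adaptive one. Lemma \ref{lem:lovasz} and \eqref{eq:parts} give
\[
f(X_i,g(X_i))-F(X_i,p_i(X_i))\le\sum_{t=1}^Tw_t^\sigma(X_i)\{g_t(X_i)-p_{it}(X_i)\}+\beta.
\]
The function $p_i$ is independent of $X_i$. Take expectations and average over $i$. The concavity of $F$, equation \eqref{eq:signal} and Lemma \ref{lem:static} yield
\[
E[W(g)-W(\hat p^{\,\mathrm{stg}})]\le C\sum_{t=1}^T\sqrt{\frac{\nu_t}{\kappa n}}+\beta.
\]
This proves (i). In (ii), we have $1/\kappa=R\le9TL$ and $\sum_t\sqrt{\nu_t}\le\sqrt{T\nu}$. The bound is then at most $C\sqrt{LT^2\nu/n}+2/L$, which gives the claim when $n\ge T^2\nu$. For smaller $n$ the claim holds because regret is at most one.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the fact that $\sum_gc_g\xi_g$ is Cauchy with scale $\sum_g|c_g|$.

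\begin{lemma}\label{lem:cauchy}
For every $q$ and $x$, $\Pr(\ME\mid q,X=x)\ge1/2$.
\end{lemma}

\begin{proof}
Let $b_g=q(g)g(x)$, $\chi=\sum_g\xi_gb_g$, and $\MZ=\{\sum_ga_gb_g:a\in[-1,1]^\MG\}$. The set $\MZ$ is compact, convex and symmetric, and $\ME$ is the event $\lambda\chi\in\MZ$. Let $m\le J$ be the dimension of its span. Choose a basis $z^1,\dots,z^m\in\MZ$ of the span with the largest absolute determinant, and let $u_1,\dots,u_m$ be the coordinate functionals of this basis.

By Cramer's rule, $|u_k|\le1$ on $\MZ$. Since $u_k(z^k)=1$, we have $\sum_g|u_k(b_g)|=\max_\MZ u_k=1$. Each $u_k(\chi)$ is therefore standard Cauchy. As $\chi=\sum_ku_k(\chi)z^k$, the event $\ME$ occurs whenever $\sum_k|u_k(\chi)|\le1/\lambda$.

A standard Cauchy variable exceeds $y$ in absolute value with probability at most $\min\{1,1/y\}$. Hence $E\min\{|u_k(\chi)|,1/\lambda\}\le1+\log(1/\lambda)$. Markov's inequality for the sum of these truncated variables gives
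\[
\Pr(\ME^c)\le\lambda J\{1+\log(1/\lambda)\}=\frac{1+\log(8J\log J)}{8\log J}\le\frac12.
\]
The last step uses $3\log J-\log\log J\ge1+\log8$ for $J\ge3$.
\end{proof}

\begin{lemma}\label{lem:key}
Conditional on the earlier subjects and on $X=x$, the vector $r$ in Step 3 satisfies:
\begin{itemize}
\item[(a)] $E[r(g)]\ge f(x,g(x))$ for every $g\in\MG$;
\item[(b)] $\sum_gq(g)E[r(g)]\le F(x,p^q(x))+2/L$;
\item[(c)] $|r(g)|\le2R$ for every $g$, and $\sum_gq(g)E[r(g)^2]\le S$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit $x$. On $\ME$, the weights in \eqref{eq:reweight} are nonnegative, so $2\ge Z_0\ge Z_t\ge Z_{T+1}=0$. Hence $R>N_0>N_t>N_{T+1}=0$ for $t=1,\dots,T$, and a unique ordering $\sigma$ sorts $N$. Given $\xi$, the event $N_{\sigma(j+1)}\le U<N_{\sigma(j)}$ has probability $(N_{\sigma(j)}-N_{\sigma(j+1)})/R$. On that event $D=d^{\sigma,j}$, and $Y$ has mean $f(d^{\sigma,j})$. It follows from \eqref{eq:ell} and \eqref{eq:r} that
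\begin{equation}\label{eq:mean}
E[r(g)\mid\xi]=\frac{1_\ME}{\rho}(1+a_g)\,\ell_\sigma(g).
\end{equation}
Replacing $\xi$ by $-\xi$ preserves both its distribution and the event $\ME$. It changes the unique minimum-norm solution $a$ to $-a$. Therefore
\begin{equation}\label{eq:sym}
E[1_\ME(1+a_g)]=\rho\quad\text{for every }g,\qquad E[1_\ME Z]=\rho\,p^q.
\end{equation}

(a) In \eqref{eq:mean}, we have $1+a_g\ge0$ and $\ell_\sigma(g)\ge f(g)$. Take expectations and use \eqref{eq:sym}.

(b) Let $\tau$ sort $p^q$; it does not depend on $\xi$. By linearity, \eqref{eq:reweight} and Lemma \ref{lem:lovasz}(c),
\[
\sum_gq(g)E[r(g)\mid\xi]=\frac{1_\ME}{\rho}\ell_\sigma(Z)\le\frac{1_\ME}{\rho}\Big\{\ell_\tau(Z)+\frac2L\Big\}.
\]
By \eqref{eq:sym}, the right side has mean $\ell_\tau(p^q)+2/L=F(p^q)+2/L$.

(c) Lemma \ref{lem:cauchy} gives $|(1+a_g)Y/\rho|\le2$. The rank difference in \eqref{eq:r} is a positive integer, so $|r(g)|\le2R$. Let $m_{st}\equiv\sum_gq(g)|g_s-g_t|$. Averaging over $U$, and then including all pairs of stages,
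\begin{align*}
\sum_gq(g)E[r(g)^2\mid\xi]&\le4R\,1_\ME\sum_{j=0}^T\frac{m_{\sigma(j)\sigma(j+1)}}{N_{\sigma(j)}-N_{\sigma(j+1)}}\\
&\le4R\sum_{s=0}^{T+1}\sum_{h=1}^R\frac1h\sum_{t=0}^{T+1}m_{st}1\{N_s-N_t=h\}.
\end{align*}
By \eqref{eq:rank}, $N_s-N_t=h$ requires $t-s\equiv h\pmod J$. For given $s$ and $h$, only one $t$ qualifies. For this $t$, the equality fixes $\lfloor LZ_s\rfloor-\lfloor LZ_t\rfloor$, and so confines $Z_s-Z_t$ to an interval of length $2/L$. If $m_{st}>0$, then $Z_s-Z_t$ is Cauchy with scale $\lambda m_{st}$, and its density is at most $1/(\pi\lambda m_{st})$. In every case,
\[
m_{st}\Pr(N_s-N_t=h)\le\frac{2}{\pi\lambda L}.
\]
Since $R\le3JL$, we conclude that
\[
\sum_gq(g)E[r(g)^2]\le\frac{8RJ(1+\log R)}{\pi\lambda L}\le\frac{24}{\pi}\cdot\frac{J^2(1+\log R)}{\lambda}\le S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $v=\log|\MG|$. If $n<J^3v$, the bound exceeds one for a large enough $C$, so assume $n\ge J^3v$. Then $L\le2\sqrt{n/v}$. Also $S\ge192J^2$, so $2R\eta\le12/\sqrt{192}<1$.

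Let $A_i=\sum_g\exp\{\eta\sum_{k\le i}r_k(g)\}$, so that $\log A_0=v$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\log\frac{A_i}{A_{i-1}}\le\eta\sum_gq_i(g)r_i(g)+\eta^2\sum_gq_i(g)r_i(g)^2.
\]
For any $g^*\in\MG$, we have $\log A_n\ge\eta\sum_ir_i(g^*)$. Sum over $i$, take expectations, and apply Lemma \ref{lem:key}. Because $X_i$ is independent of $q_i$,
\[
W(g^*)-\frac1n\sum_{i=1}^nE[W(p^{q_i})]\le\frac2L+\frac{v}{\eta n}+\eta S\le2\sqrt{\frac vn}+2\sqrt{\frac{Sv}{n}}.
\]
By concavity, $W(\hat p^{\,\mathrm{sim}})\ge n^{-1}\sum_iW(p^{q_i})$. Finally, $n\ge J^3\log2$ implies $R\le Cn$, and hence $S\le CT^3\log(2T)\log(2n)$.
\end{proof}

For infinite classes we use two standard inequalities (\citealp{BEHW89}; \citealp[Chapter 12]{DGL96}). Suppose that a class of sets picks out at most $s(m)$ subsets from any $m$ points, and let $P_n$ be the empirical distribution of $n$ i.i.d.\ draws. Then
\begin{align}
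\Pr\big(\exists A:P_n(A)=0,\ P(A)>\epsilon\big)&\le2s(2n)2^{-n\epsilon/2},\label{eq:vc1}\\
\Pr\big(\sup\nolimits_A|P_n(A)-P(A)|>\epsilon\big)&\le8s(n)e^{-n\epsilon^2/32}.\label{eq:vc2}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $m$ covariate paths. Once their treatments before stage $t$ are fixed, so are their stage-$t$ histories. By Sauer's lemma, $\MG_t$ assigns stage-$t$ treatments to them in at most $(m+1)^{v_t}$ ways. Thus $\MG$ assigns whole paths in at most $(m+1)^V$ ways, and $\log|\widehat\MG|\le V\log(n+1)$.

Fix $g^*\in\MG$, and let $g'\in\widehat\MG$ agree with it on the pilot sample. Apply \eqref{eq:vc1} to the sets $\{x:g(x)\ne g^*(x)\}$, $g\in\MG$, and integrate over $\epsilon$. Since outcomes have range at most one, this gives
\begin{equation}\label{eq:net}
E|W(g^*)-W(g')|\le\min\{1,CV\log(2n)/n\}\le C\Delta_n.
\end{equation}
Part (i), applied conditionally on the pilot sample, gives $E[W(g')-W(\hat p^{\,\mathrm{sim}})]\le C\Delta_n$.
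\end{proof}

\section{Proof of Theorem \ref{thm:budget}}\label{app:budget}

The sets $\{x:g_t(x)=1\}$, with $g\in\MG$ and $1\le t\le T$, pick out at most $T(n+1)^V$ subsets from $n$ points. By \eqref{eq:vc2}, with probability at least $1-\delta$, all their pilot frequencies are within $\alpha_n$ of their probabilities. Each cost is a convex combination of these probabilities, so all costs are then estimated within $\alpha_n$.

On this event, every retained DTR has $c_b\le C_b+2\alpha_n$. The same holds for $\hat p^{\,\mathrm{sim}}$. Let $\theta=C_{\min}/(C_{\min}+2\alpha_n)$. Then $c_b(\hat p^{\,bdgt})\le\theta(C_b+2\alpha_n)\le C_b$, which proves feasibility.

Let $g^*\in\MG$ satisfy \eqref{eq:budget}. Its representative $g'$ has the same pilot costs, so it is retained on the same event. The retained class has at most $(n+1)^V+1$ members. Theorem \ref{thm:main}(i) and \eqref{eq:net} give $E[W(g^*)-W(\hat p^{\,\mathrm{sim}})]\le C\Delta_n+\delta$. Finally, the score $\theta p$ implements $p$ with probability $\theta$ and never treats otherwise. Scaling therefore loses at most $1-\theta\le2\alpha_n/C_{\min}$ in welfare. \qed

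\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:nec}}\label{app:lower}

Dummy stages are not used here. Write $z_t=2d_t-1$ and $\bar z=T^{-1}\sum_tz_t$. We evaluate the recommended policy on a fresh individual, numbered $n+1$. In each construction we bound the regret averaged over a uniformly drawn parameter.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let the only covariate be $X_1$, uniform on $\{1,\dots,k\}$, and let $\MG_t$ contain all rules based on $X_1$. Put $\epsilon=\frac18\min\{1,T\sqrt{k/n}\}$. For $\theta\in\{-1,1\}^{k\times T}$, let $Y(d)\in\{-1/2,1/2\}$ have mean $(\epsilon/T)\sum_t\theta_{xt}z_t$ given $X_1=x$. This mean is additive in $d$, so $P\in\MP$.

Flipping $\theta_{xt}$ affects only subjects of type $x$. Whatever path they receive, it moves a Bernoulli parameter in $[1/4,3/4]$ by $2\epsilon/T$. By the chain rule, the Kullback--Leibler divergence between the two laws of the experimental record is at most
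\[
\frac nk\cdot\frac{16}3\Big(\frac{2\epsilon}{T}\Big)^2\le\frac13.
\]
By Pinsker's inequality, their total variation distance is below $1/2$. A new individual of type $x$ therefore receives the wrong treatment at stage $t$ with probability at least $1/4$, on average over $\theta$. Each such error costs $2\epsilon/T$. Summing over stages gives regret at least $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
The condition on $n$ implies $T>16$, and hence $2^{1-T}\le e^{-T/8}$.

(i) There are no covariates, and $\MG$ consists of all constant paths. For $\theta\in\{0,1\}^{T-1}$ and $b\in\{0,1\}$, put $d^+=(\theta,b)$, $d^-=(\theta,1-b)$, and
\[
Y(d)=\tfrac13\big[1\{d\ge d^+\}+1\{d\le d^+\}+1\{d\ge d^-\text{ or }d\le d^-\}\big]-\tfrac12.
\]
Each of the three sets is closed under $\vee$ and $\wedge$. If such a set contains $d$, it also contains $d\vee d'$ or $d\wedge d'$ for every $d'$. Hence each indicator is supermodular. The bracket equals $3$ at $d^+$ and is at most $2$ elsewhere.

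The assigned paths are independent of $(\theta,b)$. With probability at least $1-n2^{1-T}\ge3/4$, none of them begins with $\theta$. On that event the outcomes do not depend on $b$, so the recommendation differs from $d^+$ with conditional probability at least $1/2$. The regret is at least $\frac34\cdot\frac12\cdot\frac13=\frac18$.

The remaining cases share one argument. A subject's record equals her record under a null model that does not involve $\theta$, unless an event called a \emph{hit} occurs. For any fixed covariate and treatment paths, a hit has probability at most $e^{-T/8}$ over $\theta$. Run the procedure under both models with the same random draws. The runs coincide until the first hit, and the null run is independent of $\theta$. The probability of any hit among individuals $1,\dots,n+1$ is thus at most $(n+1)e^{-T/8}\le1/4$.

Let $\psi(y)=(\max\{y-1/2,0\})^2$. Its derivative is $2$-Lipschitz. For any signs $c_t$, the mixed second differences of $\psi(T^{-1}\sum_tc_tz_t)$ in two distinct treatments therefore lie in $[-8/T^2,8/T^2]$. Those of $\bar z^2$ equal $8/T^2$.

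(ii) There are no covariates, and $\MG$ consists of all constant paths. For $\theta\in\{-1,1\}^T$, let
\[
Y(d)=\tfrac12\Big[\psi\Big(\frac1T\sum_t\theta_tz_t\Big)-\bar z^2\Big].
\]
All mixed second differences are nonpositive, so treatments are substitutes. The null model omits $\psi$. A hit is the event $\sum_t\theta_tz_t>T/2$, whose probability is at most $e^{-T/8}$ by Hoeffding's inequality. The recommended policy has expected welfare at most $\frac14\cdot\frac18$. The path $z=\theta$ has expected welfare $\frac18-\frac1{2T}\ge\frac3{32}$. The regret is at least $1/16$.

(iii) Each individual has an unobserved fair sign $A$. For $\theta\in\{0,1\}^{T-1}$, the only covariate is $X_T=A\cdot1\{\underline d_{T-1}=\theta\}$, and $Y(d)=Ad_T/2$. The class has constant rules before stage $T$ and the rule $1\{x_T>0\}$ at stage $T$. Its best welfare is $1/4$. The null model has $X_T=0$, and a hit is the event $\underline d_{T-1}=\theta$. If no hit occurs, the last treatment of individual $n+1$ is independent of her sign, and her mean outcome is zero. The expected welfare is at most $\frac14\cdot\frac12$, so the regret is at least $1/8$.

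(iv) Let $X_1,\dots,X_T$ be independent fair signs, and let $\MG_t$ consist of the linear rules $1\{x_t>0\}$ and $1\{-x_t>0\}$. For $\theta\in\{-1,1\}^T$, let
\[
Y(d)=\tfrac12\Big[\psi\Big(\frac1T\sum_t\theta_tX_tz_t\Big)+\bar z^2-1\Big].
\]
All mixed second differences are nonnegative, so $P\in\MP$. The null model omits $\psi$, and a hit is the event $\sum_t\theta_tX_tz_t>T/2$. Every member of $\MG$ has $E[\bar z^2]=1/T$, so members differ in welfare only through $\psi/2$. That term equals $1/8$ for the DTR with $z_t=\theta_tX_t$. Its mean is at most $1/32$ for the recommended policy. The regret is at least $3/32$.
\end{proof}

\end{document}
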